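# Linear Removal of Style Forces a Linear Representation of Content

Claude

*Autonomous unpublished manuscript*

## Abstract

Style can be removed from pre-trained visual features by a linear map, but the guarantee for this procedure assumes that the features are already linear in the latent factors. We prove a converse. Fix an arbitrary encoder of width $D$ on $d$ latent factors with a well-conditioned log-concave law, and then draw $m$ style directions at random. Every Lipschitz output of linear post-processing is close to an affine function of the latents: its squared distance is at most a constant times its style leakage plus $O(D/m)$. Consequently, when $D\ll md$, a linear post-processing that removes the styles and keeps the content in any stably decodable form keeps it linearly. We assume nothing about the generator, the architecture, or the pre-training loss. The term $D/m$ and the threshold $md$ are optimal up to constants. For exact invariance we give a sharp rank criterion: if $m$ generic styles can be removed by discarding fewer than $m(m+3)/2$ feature directions, then every remaining feature is affine.

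## 1 Introduction

A pre-trained model has many users, and each decides afterwards which variations of an image count as style. This makes it attractive to remove style by post-processing. Ngweta et al. (2023) proposed PISCO, which fits one linear map to the features of original and edited images. They proved that it separates style from content when the features have the form $u=Az$, where $z$ is the vector of latent factors and $A$ is left invertible.

This linear model concerns unobserved variables, and it grants most of what disentanglement sets out to achieve. It was motivated by a theorem on contrastive learning, yet PISCO also helps on supervised networks and masked autoencoders. Two questions are therefore left open. Can linear post-processing work without the linear model? When it does work on some encoder, what has it recovered?

Existing identifiability theory does not settle either question. Training for invariance identifies content only up to an arbitrary invertible map (von Kügelgen et al., 2021). Linear identifiability is known for optimizers of particular losses under matching data distributions (Zimmermann et al., 2021; Rusak et al., 2024; Klindt et al., 2026). It is also known for encoders trained to represent a spanning set of perturbations as translations (Ahuja et al., 2022). Work on concept erasure (Ravfogel et al., 2020; Belrose et al., 2023) and on invariant adapters (Eikenberry et al., 2025) applies to any encoder, but does not identify latent factors.

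The closest result in spirit is due to Uselis et al. (2026). They show that stable compositional generalization of trained linear readouts on a grid of binary concepts forces an additive representation. Our hypothesis is different: it involves no content labels, and it need only hold approximately.

We use the order of events in post-processing: *the encoder is fixed before the styles are chosen*. A linear encoder can accommodate any later choice of style directions. We show that a nonlinear encoder must spend on the order of $m$ features per unit of nonlinear variance to accommodate $m$ random directions. Our contributions are as follows.

- We bound the nonlinearity of post-processed features by PISCO's own penalty plus a term of order $D/m$, with dimension-free constants (Theorem 4.1). This gives linear identifiability for arbitrary encoders (Corollary 4.2). If $D=O(d)$, the number of styles needed does not grow with $d$.
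- We remove the additive term when $D$ is below $m^2$ up to logarithms (Theorem 4.3). For exact invariance, we find the least number of discarded directions at which a nonlinear invariant can appear (Theorem 4.4).
- We show that these bounds are sharp. In particular, at width $5md$ linear post-processing can disentangle exactly although the latents are not linearly decodable (Proposition 4.6).

## 2 Problem formulation

Latent factors $z\in\mathbb R^d$ with law $\mu$ generate an image $x=g(z)$. An encoder $f$ produces the *entangled representation*
$$u=\phi(z)\in\mathbb R^D,\qquad \phi=f\circ g .$$
We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the $L^2(\mu)$ norm of a function or the operator norm of a linear map.

**Assumption 2.1.** The law $\mu$ has density $e^{-W}$, where $W$ is smooth and $I\preceq\nabla^2W\preceq\kappa I$. The map $\phi$ is square integrable.

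The lower bound $I$ fixes the scale of $z$. The factors may be dependent and non-Gaussian, and $\phi$ need not be continuous or injective. Throughout, $K=\kappa^4(1+\kappa)$, so $K=2$ for standard Gaussian latents.

A *linear post-processing* is a map $F=Q\phi$, where $Q$ is any matrix with $D$ columns. We measure three properties of such a map.

**Definition 2.2.** The **nonlinearity** of $F$ is
$$\mathrm{NL}(F)=\min_{A,a}\ \mathbb E|F(z)-Az-a|^2 .$$
With $P_{v^\perp}$ the orthogonal projection onto $v^\perp$, the **influence** of a direction $v$ is
$$\mathrm{Inf}_v(F)=\mathbb E\big|F(z)-\mathbb E[F(z)\mid P_{v^\perp}z]\big|^2 .$$
The **scale** $L(F)$ is given by
$$L(F)^2=\max\Big\{\|\mathrm{Cov}(F)\|,\ \sup_v\mathrm{Inf}_v(F)\Big\}.$$

The measure $\mu$ and its conditional laws on lines satisfy the Poincaré inequality with constant one (Brascamp & Lieb, 1976). Hence $L(F)$ is at most the Lipschitz constant of $F$, and $\mathrm{Cov}(z)\preceq I$.

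## 3 PISCO with styles chosen after pre-training

A style is a direction of change in latent space. The linear model is preserved by linear changes of latent coordinates, so under that model any choice of style directions can be removed. We ask what follows if an encoder handles just one random choice.

**Assumption 3.1.** The map $\phi$ is fixed. The style directions $\xi_1,\dots,\xi_m\in\mathbb R^d$, with $1\le m<d$, are then drawn independently. For some $\nu\ge1$ and every matrix $M$ they satisfy
$$\mathbb E\,\xi_j\xi_j^\top=I,\qquad \mathrm{Var}(\xi_j^\top M\xi_j)\le\nu\|M\|_{\mathrm F}^2 .$$

Standard Gaussian directions and uniform directions of length $\sqrt d$ have $\nu=2$. Sparse styles are also allowed. If each coordinate is independently $\pm p^{-1/2}$ with probability $p/2$ each, and zero otherwise, then $\nu=\max\{2,1/p\}$ works.

Let $C=\mathrm{span}(\xi_1,\dots,\xi_m)^\perp$. The **content** is $c=P_Cz$. The $j$-th manipulation redraws $z$ from its conditional law on the line $z+\mathbb R\xi_j$. This leaves $c$ unchanged and produces features $u^{(j)}$. Expectations involving $z$ are always taken with the styles held fixed.

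At the population level, the content step of PISCO solves
$$\min_{QQ^\top=I}\ \mathbb E|u-Q^\top Qu|^2+\frac\lambda m\sum_{j=1}^m\mathbb E|Q(u-u^{(j)})|^2 . \tag{1}$$
The $j$-th term of the sum equals $2\,\mathrm{Inf}_{\xi_j}(Q\phi)$. Accordingly, we define the **style leakage**
$$\mathrm{Leak}(F)=\frac1m\sum_{j=1}^m|\xi_j|^2\,\mathrm{Inf}_{\xi_j}(F).$$
For directions of length $\sqrt d$, the penalty in (1) is exactly $(2\lambda/d)\,\mathrm{Leak}(Q\phi)$.

To see the units, take standard Gaussian latents and $F(z)=z$. This map has scale $1$, total variance $d$, and expected leakage $d$. At unit scale, then, leakage and nonlinearity are small when they are small compared with $d$.

Our results hold simultaneously for all matrices $Q$. They cover (1) with any $\lambda$ and any number of retained factors, its empirical version, and every other linear erasure method.

## 4 Theory

Our main result says that linear post-processing cannot make nonlinear features insensitive to style, apart from an amount of variance of order $D/m$.

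**Theorem 4.1 (Invariance forces linearity).** Let Assumptions 2.1 and 3.1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the styles, every linear post-processing $F=Q\phi$ satisfies
$$\mathrm{NL}(F)\ \le\ \mathcal R(F):=K\left(8\,\mathrm{Leak}(F)+\frac{160\,\nu}{\delta}\,L(F)^2\,\frac Dm\right).$$

The order of events matters. An encoder trained after seeing the styles could output any nonlinear function of $c$ with zero leakage. Some dependence on $\nu$ is also needed. Random coordinate axes, for which one can take $\nu=d$, can be removed from any encoder that acts coordinate by coordinate.

Next, suppose that the post-processed features retain the content in some possibly nonlinear form.

**Corollary 4.2 (Linear identifiability).** On the event of Theorem 4.1, the following holds for every $F=Q\phi$ and every $\Lambda$-Lipschitz decoder $\psi$. Put
$$\mathcal E=2\kappa\,\mathbb E|c-\psi(F)|^2+8\kappa\Lambda^2\,\mathcal R(F).$$
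Then
$$\min_{B,b}\mathbb E|c-BF-b|^2\le\mathcal E,\qquad \min_{P,b}\mathbb E|z-Pu-b|^2\le\mathcal E+m .$$

For example, let $\kappa,\nu,\Lambda,L(F)$ and $1/\delta$ be bounded, and let the leakage and the decoding error be at most $\varepsilon d$. Then the content is recovered linearly from $F$, with mean squared error per latent coordinate
$$O\Big(\varepsilon+\frac{D}{md}\Big).$$

The second bound recovers the style factors as well. The residual covariance $E$ of the regression of $z$ on $u$ does not depend on the styles. Regressing the style coordinate $\xi_j^\top z/\sqrt d$ on $u$ therefore has expected error $\mathrm{tr}(E)/d$, and the corollary bounds $\mathrm{tr}(E)$.

The conclusions are that the retained features are nearly affine in $z$, and that $z$ is nearly affine in $u$. The raw features $u$ need not be affine in $z$, since one can always append features that $Q$ ignores. Kutluozen et al. (2026) discuss this distinction.

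With more styles, neither the scale nor the additive term is needed. Write $\hat\Sigma=\frac1m\sum_j\xi_j\xi_j^\top$.

**Theorem 4.3 (A bound for every feature).** Let Assumptions 2.1 and 3.1 hold. With probability at least
$$1-2D\exp\left(-\frac{m}{8(1+\nu\sqrt{2D})}\right),$$
every $F=Q\phi$ satisfies
$$\mathrm{NL}(F)\le K\big(8+16\|\hat\Sigma\|\big)\,\mathrm{Leak}(F).$$

For Gaussian styles, $\|\hat\Sigma\|=O(d/m)$ with high probability, and the theorem is informative when $D\ll m^2/\log^2m$.

For exact invariance we can locate the threshold precisely, without Assumptions 2.1 and 3.1. Here each style may be a single fixed edit $z\mapsto z+\xi_j$. For $\Xi=(\xi_1,\dots,\xi_m)$, call a feature $h=w^\top\phi$ **invariant** if $h(z+\xi_j)=h(z)$ for all $z$ and $j$. The number of feature directions that must be discarded to obtain invariance is
$$r(\Xi)=\dim\mathrm{span}\{\phi(z+\xi_j)-\phi(z):\ z\in\mathbb R^d,\ j\le m\}.$$
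This is the population rank of PISCO's matrix of feature differences.

**Theorem 4.4 (Exact rank criterion).** Let $\phi:\mathbb R^d\to\mathbb R^D$ be continuous, $1\le m<d$, and $k\ge1$. For Lebesgue-almost every $\Xi$, if
$$r(\Xi)<\binom{m+k}{k}-1,$$
then every invariant feature is a polynomial in $z$ of degree less than $k$.

**Corollary 4.5.** In the setting of Theorem 4.4, the following holds for almost every $\Xi$. If $r(\Xi)<m(m+3)/2$, then all invariant features are affine. If these features also determine $c$, then $z=P\phi(z)+b$ for some $P,b$ and all $z$.

The linear model gives $r(\Xi)\le m$, so it always meets this criterion. Unlike the linear model, the rank criterion refers only to features of original and edited images.

For homogeneous polynomial features, the binomial threshold with $D$ in place of $r+1$ follows by duality from Green's (1989) hyperplane restriction theorem; see also Eakin & Sathaye (1976). Finite-dimensional function spaces closed under the affine group are known to consist of polynomials (Almira & Hu, 2025; Lee & Kondor, 2026). Theorem 4.4 assumes neither polynomial features nor any closure property.

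The proofs are in Appendix A. For Theorem 4.1, we replace each feature by a smoothed Hessian, whose norm controls the nonlinearity. Invariance to a style $\xi$ means that this Hessian annihilates $\xi$. A potential argument shows that random styles detect every part of the Hessians except columns lying in exceptional subspaces of dimension about $D/m$. Because Hessians are symmetric, such a subspace can hold at most half of their energy, up to an error equal to its dimension.

### 4.1 Synthetic examples

Three explicit encoders show that the thresholds cannot be improved. Their details are in Appendix B.

**Proposition 4.6 (Sharpness).** Let $\mu$ be standard Gaussian.

1. For every $k\ge1$ there is an encoder of width $D=\binom{m+k}{k}$ such that, for every $\Xi$, some invariant feature has degree $k$ and $r(\Xi)\le\binom{m+k}{k}-1$.
2. For every positive integer $N\le d/(2m)$ there is an encoder of width $D=Nm(2m+1)$ such that, for every $\Xi$, some $F=Q\phi$ has
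$$\mathrm{Leak}(F)=0,\qquad L(F)^2\le2,\qquad \mathrm{NL}(F)=\frac{D}{2m+1}.$$
3. Let $32m$ divide $d$ and let the styles be standard Gaussian. There is an injective encoder of width $D\le5md$ with $\min_{P,b}\mathbb E|z-Pu-b|^2=d/3$ and the following property. With probability at least $1-de^{-0.8m}$, some $F=Q\phi$ is an invertible function of $c$, with $\mathrm{Leak}(F)=0$ and $L(F)\le5$. For every $\tau>0$, it has a $(1+4\tau)$-Lipschitz decoder with $\mathbb E|c-\psi(F)|^2\le16de^{-\tau^2/2}$.

Part 1 shows that Theorem 4.4 is exactly sharp. With $k=2$, it also shows that the range of Theorem 4.3 is optimal up to logarithms. Part 2 matches the term $D/m$ in Theorem 4.1. Part 3 shows that, for $m\gg\log d$, linear identifiability can fail once the width reaches order $md$.

## 5 Conclusion

We asked whether linear post-processing needs a linear representation. For styles drawn after pre-training, the answer changes at width of order $md$. Well below this width, successful removal of style implies that the retained content is nearly linear, however the encoder was trained. At this width, exact nonlinear disentanglement by a linear map becomes possible.

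The main limitation is the model of style. Styles are straight, randomly oriented directions in a common latent space, so the results do not cover styles that the encoder was trained to handle. The bounds use population leakage, and Corollary 4.2 assumes that content is retained. The constants are too large to certify the four-style experiments of Ngweta et al., and we report no experiments of our own.

It remains open whether the logarithm in Theorem 4.3 can be removed. It would also be useful to treat edits that do not commute, for which second derivatives are no longer symmetric.

## A Supplementary proofs

Let $\mathcal H=L^2(\mu)$. For a $d\times d$ matrix $H$ with entries in $\mathcal H$, write $\|H\|^2=\sum_{i,l}\|H_{il}\|^2$. For $\xi\in\mathbb R^d$ we have $H\xi\in\mathcal H^d$ and $\|H\xi\|\le\|H\|\,|\xi|$. For $w\in\mathcal H^d$ we write $w(\xi)=\sum_l\xi_lw_l\in\mathcal H$.

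### A.1 Proof of Theorem 4.1

The proof uses four lemmas. The first turns features into symmetric matrices. Its use of negative Sobolev norms is related to Barthe & Klartag (2020).

**Lemma A.1.** There is a linear map $\mathsf H$ from $\mathcal H$ to the symmetric matrices in $\mathcal H^{d\times d}$ such that, for all $h$ and $\xi$,
$$\mathrm{NL}(h)\le\|\mathsf Hh\|^2\le K\,\mathrm{Var}(h),\qquad \|(\mathsf Hh)\xi\|^2\le K|\xi|^2\,\mathrm{Inf}_\xi(h).$$

*Proof.* Let $\mathcal L=-\Delta+\nabla W\cdot\nabla$. This is a nonnegative self-adjoint operator on $\mathcal H$ with quadratic form $\|\nabla h\|^2$. By the Poincaré inequality, $\mathcal L\succeq1$ on mean-zero functions. We let it act entrywise on vectors and matrices.

On vector fields put $\mathcal A=\mathcal L+\nabla^2W$, so that $\mathcal L+1\preceq\mathcal A\preceq\mathcal L+\kappa$. We use the identity of Helffer & Sjöstrand (1994), which is the inverted form of $\nabla\mathcal L=\mathcal A\nabla$: if $h$ and $\nabla h$ are square integrable and $h_0=h-\mathbb Eh$, then $\nabla\mathcal L^{-1}h_0=\mathcal A^{-1}\nabla h$. Pairing it with $\nabla h$, and taking its squared norm, gives
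$$\mathrm{Var}(h)=\langle\nabla h,\mathcal A^{-1}\nabla h\rangle,\qquad \langle h_0,\mathcal L^{-1}h_0\rangle=\|\mathcal A^{-1}\nabla h\|^2. \tag{2}$$

Suppose first that $h$ is smooth and bounded, with all derivatives bounded. Set $\zeta=\nabla h-\mathbb E\nabla h$ and $q=\langle\zeta,\mathcal L^{-1}\zeta\rangle$. The first identity in (2), applied to $h-\mathbb E[\nabla h]^\top z$ and to $h$, gives
$$\mathrm{NL}(h)\le\langle\zeta,\mathcal A^{-1}\zeta\rangle\le q,\qquad \mathrm{Var}(h)\ge\langle\zeta,(\mathcal L+\kappa)^{-1}\zeta\rangle\ge\frac q{1+\kappa}.$$
The second identity, applied to each $\partial_ih$, gives $q=\sum_i\|\mathcal A^{-1}\nabla\partial_ih\|^2$.

Let $\mathcal B=\mathcal L+1$ and $E=\nabla^2W-I$. Then
$$\mathcal A^{-1}=(I-\mathcal A^{-1}E)\mathcal B^{-1},\qquad \mathcal B^{-1}=(I+\mathcal B^{-1}E)\mathcal A^{-1},$$
and both bracketed factors have norm at most $\kappa$. Hence the symmetric matrix $\mathsf Hh=\kappa\,\mathcal B^{-1}\nabla^2h$ satisfies $q\le\|\mathsf Hh\|^2\le\kappa^4q$. This proves the first two inequalities for smooth $h$. The map $\mathsf H$ and both inequalities extend to $\mathcal H$ by density.

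The function $\bar h=\mathbb E[h\mid P_{\xi^\perp}z]$ is an $L^2$ limit of smooth functions of $P_{\xi^\perp}z$ that are bounded along with their derivatives. Their Hessians annihilate $\xi$, so $(\mathsf H\bar h)\xi=0$. Therefore
$$\|(\mathsf Hh)\xi\|^2=\|(\mathsf H(h-\bar h))\xi\|^2\le K|\xi|^2\|h-\bar h\|^2.\qquad\square$$

The second lemma is where symmetry enters.

**Lemma A.2.** Let $H^1,\dots,H^p\in\mathcal H^{d\times d}$ be symmetric, with $\sum_a\|H^a\xi\|^2\le|\xi|^2$ for all $\xi$. Every orthogonal projection $\Pi$ of rank $n$ on $\mathcal H^d$ satisfies
$$\sum_{a,i}\|\Pi H^ae_i\|^2\le\frac12\sum_a\|H^a\|^2+n .$$

*Proof.* Let $w^1,\dots,w^n$ be an orthonormal basis of the range of $\Pi$. Define the positive semidefinite matrix $\Gamma$ by $\xi^\top\Gamma\xi=\sum_s\|w^s(\xi)\|^2$. Its trace is $n$.

Define $b^{a,s}\in\mathbb R^d$ by $b^{a,s}_i=\langle w^s,H^ae_i\rangle$. Since $\sum_{a,s}(b^{a,s}\cdot\xi)^2=\sum_a\|\Pi H^a\xi\|^2\le|\xi|^2$, we have
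$$\sum_{a,s}b^{a,s}(b^{a,s})^\top\preceq I. \tag{3}$$

Fix $a$ and drop it from the notation. Let $\hat H$ have columns $\Pi He_i$, so that $\hat H_{li}=\sum_sw^s_lb^s_i$. Symmetry of $H$ gives $\langle H,\hat H^\top\rangle=\langle H,\hat H\rangle=\|\hat H\|^2$. Expanding $\|H-\hat H-\hat H^\top\|^2\ge0$ yields
$$\|\hat H\|^2\le\tfrac12\|H\|^2+\langle\hat H,\hat H^\top\rangle .$$
By Cauchy–Schwarz,
$$\langle\hat H,\hat H^\top\rangle=\sum_{s,t}\langle w^s(b^t),w^t(b^s)\rangle\le\sum_{s,t}\|w^s(b^t)\|^2=\sum_t(b^t)^\top\Gamma b^t .$$
By (3), the sum of the last expression over $a$ is at most $\mathrm{tr}\,\Gamma=n$. $\square$

For the third lemma, let $X_1,\dots,X_d:V\to\mathcal K$ be linear maps between finite-dimensional Euclidean spaces, with $\sum_iX_i^*X_i=I$. For $\xi\in\mathbb R^d$ put $X_\xi=\sum_i(\xi\cdot e_i)X_i$. For $R\succeq0$ on $\mathcal K$ and $G\succeq0$ on $V$, put
$$N(R)=\sum_iX_i^*RX_i,\qquad T(G)=\sum_iX_iGX_i^* .$$
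Note that $\mathrm{tr}(R\,T(G))=\mathrm{tr}(N(R)G)$. In particular, $\mathrm{tr}\,T(G)=\mathrm{tr}\,G$.

**Lemma A.3.** Let $\xi$ satisfy the moment conditions of Assumption 3.1. Put $M=X_\xi^*RX_\xi$ and $N=N(R)$. Then $\mathbb EM=N$ and
$$\mathbb E[MGM]\preceq NGN+\nu\,\|R^{1/2}T(G)R^{1/2}\|\,N .$$

*Proof.* The mean follows from $\mathbb E\xi\xi^\top=I$. Write $G=\sum_sg_sg_s^*$ and fix $v\in V$. The variable $\langle g_s,Mv\rangle$ is a quadratic form in $\xi$ with coefficients $\langle X_ig_s,RX_lv\rangle$. Thus
$$\mathbb E\langle g_s,Mv\rangle^2\le\langle g_s,Nv\rangle^2+\nu\sum_{i,l}\langle X_ig_s,RX_lv\rangle^2 .$$
Summing over $s$ gives $\mathbb E[MGM]\preceq NGN+\nu N(RT(G)R)$. Finally, $RT(G)R\preceq\|R^{1/2}T(G)R^{1/2}\|R$. $\square$

The fourth lemma adapts the inverse-trace potential of Batson et al. (2012), as used for random vectors by Srivastava & Vershynin (2013). Our updates have high rank, so we truncate them adaptively. Bhaskara et al. (2024) prove related inverse-polynomial bounds for tensor lifts of random subspaces.

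**Lemma A.4.** Let $V$ be a fixed space of symmetric matrices in $\mathcal H^{d\times d}$ with $\dim V\le D$. Under Assumption 3.1 there is a random variable $Z\ge0$ with $\mathbb EZ\le160\nu D/m$ and the following property. If $H^1,\dots,H^p\in V$ satisfy
$$\sum_a\|H^a\xi\|^2\le|\xi|^2\ \ \text{for all }\xi,\qquad \Big\|\sum_ab_aH^a\Big\|\le|b|\ \ \text{for all }b, \tag{4}$$
then
$$\sum_a\|H^a\|^2\le\frac8m\sum_{j,a}\|H^a\xi_j\|^2+Z .$$

*Proof.* Let $\mathcal K\subset\mathcal H^d$ be the span of the columns of matrices in $V$, and let $X_iH=He_i$. Then $\mathcal K$ is finite-dimensional, $\sum_iX_i^*X_i=I$, and $X_\xi H=H\xi$.

**Step 1: the process.** Put $\sigma=5+m/8$ and $A_0=\sigma I$. Given $A_{j-1}\succeq5I$, let $\Pi_j$ be the spectral projection of $T(A_{j-1}^{-1})$ for eigenvalues above $1/(5\nu)$. Its rank $n_j$ satisfies
$$n_j\le5\nu\,\mathrm{tr}A_{j-1}^{-1}. \tag{5}$$
Set $R_j=I-\Pi_j$, $N_j=N(R_j)$ and $M_j=X_{\xi_j}^*R_jX_{\xi_j}$. Define
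$$B_j=A_{j-1}-\tfrac12N_j+M_j,\qquad Y_j=(5I-B_j)_+,\qquad A_j=B_j+Y_j,$$
where $(\cdot)_+$ is the positive part. Then $A_j\succeq5I$. Since $N_j\preceq I$, we also have $B_j\succ0$.

**Step 2: a supermartingale.** Condition on $\xi_1,\dots,\xi_{j-1}$, and put
$$G=(A_{j-1}-\tfrac12N_j)^{-1}\preceq\tfrac{10}9A_{j-1}^{-1}.$$
Then $\|G\|\le2/9$ and $\nu\|R_jT(G)R_j\|\le2/9$. Since $N_jGN_j\preceq\|G\|N_j$, Lemma A.3 gives $\mathbb E[M_jGM_j]\preceq\frac12N_j$.

For $x\ge0$ we have $1-x\le(1+x)^{-1}\le1-x+x^2$. Apply the upper bound to $G^{1/2}M_jG^{1/2}$ and the lower bound to $\frac12G^{1/2}N_jG^{1/2}$. This gives
$$\begin{aligned}\mathbb EB_j^{-1}&\preceq G-GN_jG+G\,\mathbb E[M_jGM_j]\,G\\&\preceq G-\tfrac12GN_jG\preceq(G^{-1}+\tfrac12N_j)^{-1}=A_{j-1}^{-1}.\end{aligned}$$

An eigenvalue $x\in(0,5)$ of $B_j$ contributes $5+(5-x)\le25/x$ to $25\,\mathrm{tr}A_j^{-1}+\mathrm{tr}Y_j$. An eigenvalue $x\ge5$ contributes exactly $25/x$. Hence $25\,\mathrm{tr}A_j^{-1}+\sum_{i\le j}\mathrm{tr}Y_i$ is a supermartingale, with initial value $25D/\sigma$. Together with (5), this gives
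$$\mathbb E\sum_j\mathrm{tr}Y_j\le\frac{25D}\sigma,\qquad \mathbb En_j\le\frac{5\nu D}\sigma .$$
So $Z=\frac8m\sum_j(\mathrm{tr}Y_j+\frac12n_j)$ satisfies
$$\mathbb EZ\le\frac{8D}{m}\cdot\frac{25+5\nu m/2}{5+m/8}\le\frac{160\nu D}m .$$

**Step 3: the inequality.** Summing the recursion and using $A_m\succeq5I$, we obtain
$$\frac12\sum_jN_j\preceq\frac m8I+\sum_jM_j+\sum_jY_j. \tag{6}$$
Let the $H^a$ satisfy (4). They may depend on the styles. Put $S=\sum_a\|H^a\|^2$, and let $\rho=\sum_a\langle H^a,\cdot\rangle H^a$, an operator on $V$. Then $\mathrm{tr}\rho=S$, and the second condition in (4) gives $0\preceq\rho\preceq I$.

Lemma A.2 gives $\mathrm{tr}(\rho N_j)\ge S/2-n_j$. Also, $\mathrm{tr}(\rho M_j)\le\sum_a\|H^a\xi_j\|^2$ and $\mathrm{tr}(\rho Y_j)\le\mathrm{tr}Y_j$. Taking the trace of (6) against $\rho$ yields
$$\frac m4S-\frac12\sum_jn_j\le\frac m8S+\sum_{j,a}\|H^a\xi_j\|^2+\sum_j\mathrm{tr}Y_j .$$
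Rearranging proves the lemma. $\square$

*Proof of the theorem.* Apply Lemma A.4 to $V=\{\mathsf H(w^\top\phi):w\in\mathbb R^D\}$. By Markov's inequality, $Z\le160\nu D/(\delta m)$ with probability at least $1-\delta$.

Let $F=Q\phi$ have coordinates $F_a$. If $L(F)=0$, then $F$ is constant and there is nothing to prove. Otherwise, Lemma A.1 shows that $H^a=\mathsf HF_a/(\sqrt K\,L(F))$ satisfies (4). Hence
$$\begin{aligned}\mathrm{NL}(F)\le\sum_a\|\mathsf HF_a\|^2&\le\frac8m\sum_{j,a}\|(\mathsf HF_a)\xi_j\|^2+KL(F)^2Z\\&\le8K\,\mathrm{Leak}(F)+KL(F)^2Z.\qquad\square\end{aligned}$$

### A.2 Proof of Corollary 4.2

Mollification approximates $\psi$ uniformly without increasing its Lipschitz constant, so we may assume that $\psi$ is smooth. Write $F=Az+a+\eta$ with $\|\eta\|^2=\mathrm{NL}(F)$. Put $e=\|c-\psi(F)\|$ and $G(z)=P_Cz-\psi(Az+a)$. Then $\|G\|\le e+\Lambda\|\eta\|$.

The mean Jacobian of $G$ is $P_C-BA$, where $B=\mathbb E\,\nabla\psi(Az+a)$ has norm at most $\Lambda$. For a unit vector $v$, integration by parts gives
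$$\mathbb E\,\partial_vG_i=\mathbb E[G_i\,\partial_vW],\qquad \mathbb E(\partial_vW)^2=\mathbb E\,\partial_v^2W\le\kappa .$$
So $|\mathbb E\nabla G_i|\le\sqrt\kappa\|G_i\|$ for each $i$, and $\|P_C-BA\|_{\mathrm F}\le\sqrt\kappa\|G\|$.

Now $c-BF=(P_C-BA)z-Ba-B\eta$, and $\mathrm{Cov}(z)\preceq I$. For a suitable $b$ we therefore have
$$\|c-BF-b\|\le\sqrt\kappa\,\|G\|+\Lambda\|\eta\|\le\sqrt\kappa\,(e+2\Lambda\|\eta\|).$$
Squaring and applying Theorem 4.1 gives the first bound.

For the second, project this predictor onto $C$ and predict $z-c$ by its mean. The two errors lie in orthogonal subspaces, and $z-c$ has total variance at most $m$. $\square$

### A.3 Proof of Theorem 4.3

We use the following tail bound. If $S_1,\dots,S_m$ are independent positive semidefinite matrices of size at most $D$, with $\mathbb ES_j=I$ and $\mathbb ES_j^2\preceq\beta I$, then
$$\mathbb P\Big(\lambda_{\min}\Big(\frac1m\sum_jS_j\Big)\le\frac12\Big)\le De^{-m/(8\beta)}. \tag{7}$$
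Indeed, Theorem 3.6 of Tropp (2012) bounds this probability by $e^{\theta m/2}\,\mathrm{tr}\exp(\sum_j\log\mathbb Ee^{-\theta S_j})$ for any $\theta>0$. Use $\mathbb Ee^{-\theta S_j}\preceq(1-\theta+\theta^2\beta/2)I$ and take $\theta=1/(2\beta)$.

Let $V$, $\mathcal K$ and $X_i$ be as in the proof of Theorem 4.1. Put $t=\sqrt{2D}$ and fix $\epsilon>0$. We first construct an operator version of the reweighting of Cohen et al. (2015). Brouwer's theorem on the set $\{0\preceq R\preceq I\}$ gives a solution of
$$R=(I+T(G)/t)^{-1},\qquad G=(\epsilon I+N(R))^{-1}.$$
It satisfies $R^{1/2}T(G)R^{1/2}=t(I-R)\preceq tI$, and so
$$\mathrm{tr}(I-R)=\mathrm{tr}(N(R)G)/t\le D/t .$$
Let $U\subset\mathcal K$ be spanned by the eigenvectors of $R$ with eigenvalue below $1/2$. Then $\dim U\le\lfloor t\rfloor\le D$. Neither $R$ nor $U$ depends on the styles.

We apply (7) twice with $\beta=1+\nu t$.

- On $V$, take $S_j=G^{1/2}(\epsilon I+X_{\xi_j}^*RX_{\xi_j})G^{1/2}$. Lemma A.3 gives $\mathbb ES_j=I$ and $\mathbb ES_j^2-I\preceq\nu t\,G^{1/2}N(R)G^{1/2}\preceq\nu tI$.
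- On $U$, take the operator $S_j$ of the quadratic form $w\mapsto\|w(\xi_j)\|^2$. Use Lemma A.3 for the maps $w\mapsto w_i$, with both weights equal to the identity. For these maps $\|T(I)\|\le\dim U\le t$, so again $\mathbb ES_j=I$ and $\mathbb ES_j^2\preceq\beta I$.

With the probability stated in the theorem, both averages are at least $\frac12I$. Assume this holds. Take $H\in V$ and put $\ell=\frac1m\sum_j\|H\xi_j\|^2$. Write $H=H_1+H_2$, where the columns of $H_1$ lie in $U$ and those of $H_2$ lie in $U^\perp$.

Since $\frac12P_{U^\perp}\preceq R\preceq I$, the first average gives
$$\|H_2\|^2\le4\ell+2\epsilon\|H\|^2 .$$
Apply the second average to each column of $H_1$. By symmetry, $H_1^\top\xi=H\xi-H_2^\top\xi$, so
$$\tfrac12\|H_1\|^2\le\frac1m\sum_j\|H_1^\top\xi_j\|^2\le2\ell+2\|\hat\Sigma\|\,\|H_2\|^2 .$$
Thus every $H\in V$ satisfies
$$\|H\|^2\le4\ell+(1+4\|\hat\Sigma\|)(4\ell+2\epsilon\|H\|^2).$$

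The events on which this last statement holds decrease as $\epsilon\downarrow0$. Their intersection therefore obeys the same probability bound, and on it $\|H\|^2\le(8+16\|\hat\Sigma\|)\ell$. Take $H=\mathsf HF_a$, sum over $a$, and apply Lemma A.1. $\square$

### A.4 Proof of Theorem 4.4

Write $\Delta_\eta h(z)=h(z+\eta)-h(z)$. These operators commute.

**Lemma A.5.** Suppose that $h$ is continuous and is not a polynomial of degree less than $k$. For $1\le l\le k$, we have $\Delta_{\eta_1}\cdots\Delta_{\eta_l}h\not\equiv0$ for almost every $(\eta_1,\dots,\eta_l)$.

*Proof.* Suppose the expression vanishes identically for a set of tuples of positive measure. With all but one of the $\eta_i$ fixed, the values of the remaining one for which it vanishes form a closed subgroup of $\mathbb R^d$. A closed subgroup of positive measure is all of $\mathbb R^d$. Applying Fubini's theorem to one variable after another shows that the expression vanishes for all tuples.

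Every mollification of $h$ then has vanishing derivatives of order $l$. So $h$ is a locally uniform limit of polynomials of degree less than $l$, and is itself such a polynomial. This is a contradiction. $\square$

*Proof of the theorem.* Let $\mathcal F=\{w^\top\phi:w\in\mathbb R^D\}$, and let $\mathcal F(\Xi)$ be its subspace of invariant features. Then $r(\Xi)=\dim\mathcal F-\dim\mathcal F(\Xi)$.

Put $n=\binom{m+k}{k}$. Call $\Xi$ *bad* if $r(\Xi)<n-1$ and some member of $\mathcal F(\Xi)$ is not a polynomial of degree less than $k$. This condition and the events below are Borel, since they compare kernel dimensions of linear conditions that depend continuously on the shifts.

Suppose the bad set has positive measure. By the Lebesgue density theorem, there are cubes $I_1,\dots,I_m\subset\mathbb R^d$ such that the bad set fills more than a fraction $1-1/n$ of their product. Draw $\xi_{j,i}$ uniformly from $I_j$, independently for $1\le j\le m$ and $0\le i\le k$. For each of the $n$ multi-indices $\alpha\in\mathbb Z_{\ge0}^m$ with $\sum_j\alpha_j\le k$, put
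$$\Xi_\alpha=(\xi_{1,\alpha_1},\dots,\xi_{m,\alpha_m}),\qquad \Delta^\alpha=\prod_{j=1}^m\prod_{i<\alpha_j}\Delta_{\xi_{j,i}} .$$
By a union bound, all the $\Xi_\alpha$ are bad with positive probability.

For $\alpha\ne0$, the operator $\Delta^\alpha$ uses at most $k$ shifts, and they are independent of $\Xi_\alpha$. Conditionally on a bad $\Xi_\alpha$, Lemma A.5 shows that almost surely $\Delta^\alpha$ does not vanish on $\mathcal F(\Xi_\alpha)$. We can therefore fix an outcome in which $\Xi_0$ is bad and, for each $\alpha\ne0$, there is $h_\alpha\in\mathcal F(\Xi_\alpha)$ with $\Delta^\alpha h_\alpha\ne0$.

These $n-1$ functions are linearly independent modulo $\mathcal F(\Xi_0)$. To see this, suppose
$$h_0+\sum_{\alpha\ne0}a_\alpha h_\alpha=0,\qquad h_0\in\mathcal F(\Xi_0),$$
with some $a_\alpha\neq0$. Among the indices with nonzero coefficient, choose $\beta$ with the largest coordinate sum. Every other index $\alpha$ that occurs, including $0$, has $\alpha_j<\beta_j$ for some $j$. Then $\Delta^\beta$ contains the factor $\Delta_{\xi_{j,\alpha_j}}$, which annihilates $h_\alpha$. Applying $\Delta^\beta$ leaves $a_\beta\Delta^\beta h_\beta=0$, which is impossible.

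Hence $r(\Xi_0)\ge n-1$. This contradicts the fact that $\Xi_0$ is bad. $\square$

### A.5 Proof of Corollary 4.5

The first claim is Theorem 4.4 with $k=2$. For the second, let $S\subset\mathbb R^d$ be the space of gradients of the affine functions in $\mathcal F$. It does not depend on $\Xi$.

Invariant affine features have gradients in $S\cap C$. If they determine $c$, then $C\subset S$, or equivalently $S^\perp\subset\mathrm{span}(\xi_1,\dots,\xi_m)$. Since $m<d$, a fixed nonzero vector lies in this span only for a null set of $\Xi$. Outside a null set we therefore have $S=\mathbb R^d$. Each coordinate of $z$ then belongs to $\mathcal F$ up to a constant. $\square$

## B Details for the synthetic examples in §4.1

### B.1 Proof of part 1

Let $\phi$ list the monomials of degree $k$ in $z_1,\dots,z_{m+1}$. Some nonzero $w$ supported on these coordinates is orthogonal to all $m$ styles. The feature $(w^\top z)^k$ is invariant, so $r(\Xi)\le D-1$. $\square$

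### B.2 Proof of part 2

Take $N$ disjoint blocks of $2m$ coordinates. Let $\phi$ list the products $z_iz_l$ with $i\le l$ in the same block. Each block supports $m$ orthonormal vectors orthogonal to all the styles. Call these $Nm$ vectors $w_a$, and put $F_a=(w_a^\top z)^2/\sqrt2$.

The map $F$ is a linear post-processing with zero leakage. It has identity covariance and is uncorrelated with $z$, so $\mathrm{NL}(F)=Nm$. For a unit vector $v$,
$$\mathrm{Inf}_v(F)\le\mathbb E|\partial_vF|^2=2\sum_a(w_a^\top v)^2\le2.\qquad\square$$

### B.3 Proof of part 3

**The encoder.** Write $z=(y,y')$ with $y,y'\in\mathbb R^n$ and $n=d/2$. Split the coordinates of $y$ into blocks of size $16m$. The features are
$$y_i,\qquad y_i'+y_i^2,\qquad y_iy_l\quad(i<l\text{ in the same block}).$$
This encoder is injective and has width at most $d+4md\le5md$.

The features are pairwise uncorrelated. The latent $y_i'$ is correlated only with $y_i'+y_i^2$, with covariance $1$, and that feature has variance $3$. The best affine predictor of $y_i'$ therefore has error $2/3$. The total error is $d/3$.

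**The post-processing.** In each block, project orthogonally onto the span of the restrictions of the styles to that block. Let $R$ be the resulting block-diagonal projection, and put $J=I-R$.

Each $R_{ii}$ is the squared length of the projection of a unit vector onto a uniformly random $m$-dimensional subspace of $\mathbb R^{16m}$. By Lemma 2.2 of Dasgupta & Gupta (2003), it exceeds four times its mean with probability at most $\exp(\frac m2(\log4-3))\le e^{-0.8m}$. So, with the stated probability, $R_{ii}\le1/4$ for all $i$. Writing $\circ$ for entrywise products and powers, the Schur product theorem then gives
$$J\circ J=I-2\,\mathrm{diag}(R)+R\circ R\succeq\tfrac12I .$$

Define $q(y)=(J\circ J)^{-1}(Jy)^{\circ2}$. The coefficient of $y_l^2$ in $(Jy)_i^2$ is $J_{il}^2$. Hence $q_i(y)$ equals $y_i^2$ plus a combination of within-block cross products. It follows that
$$F=P_C\big(y,\ y'+q(y)\big)=c+P_C\big(0,q(y)\big)$$
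is a linear function of $u$.

**Content recovery.** The subspace $C_0=\{(Jv,0):v\in\mathbb R^n\}$ lies in $C$. Both $c$ and $F$ have projection $(Jy,0)$ onto $C_0$, and $q$ depends only on $Jy$. So $F$ and $c$ are functions of each other, and $\mathrm{Leak}(F)=0$.

In the inverse formula $c=F-P_C(0,q)$, replace each square $s^2$ by $\min\{s^2,\tau^2\}$. This gives a $(1+4\tau)$-Lipschitz decoder. Each $(Jy)_i$ is a centered Gaussian of variance at most one. With $\gamma\sim N(0,1)$, the decoding error is therefore at most
$$4n\,\mathbb E(\gamma^2-\tau^2)_+^2\le2d\int_0^\infty2s\,e^{-(\tau^2+s)/2}\,ds=16de^{-\tau^2/2}.$$

**The scale.** For $|v|\le1$, the derivative $\partial_vq=2(J\circ J)^{-1}(Jy\circ Jv)$ has $L^2$ norm at most $4$. For $|b|\le1$, we have $b^\top q=\theta^\top(Jy)^{\circ2}$ with $|\theta|\le2$, and its gradient $2J(\theta\circ Jy)$ also has $L^2$ norm at most $4$. The linear term $c$ adds at most $1$ to each of these norms. The Poincaré inequality now gives $L(F)\le5$. $\square$
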